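\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Round-off chaos in the zero-field Gaussian\\ Edwards--Anderson model in dimensions $d\ge2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
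\maketitle

\begin{abstract}
We ask whether the ground state of an Ising Hamiltonian survives the systematic errors of a machine that stores its couplings. We take i.i.d.\ standard Gaussian couplings and no external field on the torus $(\Z/L\Z)^d$, $d\ge2$. We prove that the couplings, all rounded to $n$ binary digits, predict the relative orientation of two ground-state spins at distance $r$ with correlation at most $C\exp(-c4^{-n}r)$. For fixed $n$, every configuration computed from the rounded couplings is therefore asymptotically orthogonal to the ground state, and the number of digits needed to recover the ground state is of order $\log L$. Exponential decay also holds whenever the couplings are processed independently and identically with some loss of information. It holds as well between the ground states for $J_b$ and for $\varphi(J_b)$, if $\varphi$ is nondecreasing and $C^1$, has a zero, and is not linear. For round-off, we also obtain stretched exponential decay uniformly in the temperature. Known theorems on disorder chaos in this model concern random noise and are valid on trees too, whereas round-off chaos fails in dimension one.
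\end{abstract}

\section{Introduction}\label{sec:intro}

An Ising machine solves a combinatorial optimization problem by searching for a ground state of a Hamiltonian such as
\[
H(\sigma)=-\sum_{b=\{u,v\}\in E}J_b\sigma_u\sigma_v,\qquad \sigma\in\{-1,1\}^V,
\]
on a graph $G=(V,E)$. The machine does not work with the intended couplings $J_b$. It rounds them, and it may also discard the weak ones or respond to them nonlinearly. Fukushima-Kimura, Sakai, Toyokawa and Ueda \cite{FSTU} showed that small errors are harmless for the \emph{energy}. If each parameter is changed by at most $\delta$, then the ordering of energies is preserved up to a margin $2\delta(|E|+|V|)$. They used this to estimate how many binary digits the machine should keep.

Their result does not say whether the \emph{configuration} found by the machine resembles the intended one. Albash, Martin-Mayor and Hen \cite{AMH} gave heuristic, numerical and experimental evidence that random analog errors make exact success exponentially unlikely. For systematic errors, we are led to three questions.
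\begin{enumerate}[label=(\arabic*)]
\item Do the rounded couplings determine the ground state, even roughly? How many digits are needed?
\item Which other errors leave the ground state correlated with the intended one?
\item Does the answer to (1) change at positive temperature?
\end{enumerate}

We study them for the Edwards--Anderson model with standard Gaussian couplings and no external field on a torus of side $L$ in dimension $d\ge2$. The answers are as follows.
\begin{enumerate}[label=(\arabic*)]
\item With much fewer than $\frac12\log_2L$ digits, no procedure finds a configuration whose overlap with the ground state stays away from zero. With much more than $d\log_2L$ digits, the ground state is preserved exactly with high probability (Theorem~\ref{thm:round} and Proposition~\ref{prop:enough}).
\item Any loss of information, occurring independently and identically on all edges, makes the overlap vanish as $L\to\infty$ (Theorem~\ref{thm:lossy}). So does any nondecreasing $C^1$ distortion that has a zero, unless it is multiplication by a positive constant (Theorem~\ref{thm:distort}).
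\item With a fixed number of digits, the overlap vanishes uniformly in the temperature (Theorem~\ref{thm:temp}).
\end{enumerate}

The sensitivity of short-range spin glasses to small changes of the couplings was predicted by Fisher and Huse \cite{FH} and by Bray and Moore \cite{BM}. Chatterjee \cite{C23} proved it for the site overlap of ground states, when each coupling receives independent Gaussian noise or is resampled with a small probability. Chen, Kim and Sen \cite{CKS} extended this to all temperatures, to symmetric disorder and to other models. These are the closest earlier results. The bond overlap, in contrast, does not vanish under small random perturbations \cite{C09,AH}.

The proofs in \cite{C23,CKS} rest on two facts. A two-point function has high degree as a function of the couplings, and the noise damps every nonconstant function of a single coupling. Frustration plays no role, and the conclusions hold on trees, where the only effect of the noise on the ground state is to flip the signs of some couplings. The second fact is false for round-off, which keeps the sign and the leading digits of every coupling exactly. On a tree, rounding loses nothing about the ground state. A proof of round-off chaos must therefore use the cycles of the lattice. To our knowledge, no such result was known.

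We keep Chatterjee's observation on the degree, and show that uncertainty about the last digits can be converted into uncertainty about the signs. Suppose that strong couplings tie two groups of spins into two rigid clusters. The ground state then depends on the couplings between the clusters only through their sum. Changing the last digits of one of them is invisible to the machine, and moving weight among them at a fixed sum is invisible to the ground state. By alternating these two operations, the sum can be steered to any value. This lets us extend the two clusters, as the core and the sheath of a cable, from a rare favourable place to a typical edge. Once that edge is inside the cable, its sign is irrelevant.

Several ingredients are borrowed. Locking spins by strong couplings is the device of super-satisfied edges, used for instance in \cite{ADNS}. Comparing two perturbations by local modifications is in the spirit of \cite{AG}. Bringing a rare droplet to a given place is familiar from kinetically constrained models \cite{MT}. The product argument is related to the tensorization of maximal correlation \cite{W}.

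Section~\ref{sec:setting} makes the questions precise, and Section~\ref{sec:results} states the answers. Section~\ref{sec:graph} contains the main estimates, from which the theorems are deduced in Section~\ref{sec:proofs}.

\section{Setting and the main questions}\label{sec:setting}

Let $d\ge2$ and $L\ge3$. Let $G=(V,E)$ be the nearest-neighbour torus $(\Z/L\Z)^d$, with graph distance $\dist$. The couplings $J=(J_b)_{b\in E}$ are independent standard Gaussian random variables. Almost surely, $H$ has exactly two ground states $\pm\sigma_G$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

For distinct $x,y\in V$ and $0<\beta<\infty$, put
\begin{equation}\label{eq:f}
Z_\pm=\sum_{\sigma:\,\sigma_x\sigma_y=\pm1}e^{-\beta H(\sigma)},\qquad
f_\beta=\frac{Z_+-Z_-}{Z_++Z_-},\qquad
f_\infty=\sgn\Big(\min_{\sigma_x\sigma_y=-1}H-\min_{\sigma_x\sigma_y=1}H\Big).
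\end{equation}
Thus $f_\beta$ is the Gibbs expectation of $\sigma_x\sigma_y$, and $f_\infty$ is almost surely the value of $\sigma_x\sigma_y$ in the ground state. With $\sgn0=0$, these functions are defined for every $J$. We use the convention $e^{-\infty}=0$.

A \emph{channel} is a family $Y=(Y_b)_{b\in E}$ of real random variables such that the pairs $(J_b,Y_b)$ are i.i.d. It represents what the machine knows. The main example is the round-off of \cite{FSTU},
\[
Y^{(n)}_b=2^{-n}\lfloor2^nJ_b\rfloor,\qquad n=0,1,2,\dots.
\]
Let $\tilde J_b$ be a conditionally independent copy of $J_b$ given $Y_b$. For $K\ge1$, set
\[
\kappa_K=\mE\big[(J_b-\tilde J_b)^2;\ |J_b|\le K,\ |\tilde J_b|\le K\big].
\]
We call the channel \emph{lossy} if $J_b$ is not almost surely a function of $Y_b$. This is equivalent to $\kappa_K>0$ for some $K$.

What $Y$ reveals about the pair $x,y$ is measured by
\[
\cC_\beta(x,y;Y)=\mE\big[\mE[f_\beta\mid Y]^2\big],
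\]
with $\cC_\beta(x,x;Y)=1$. Let $\tau$ be any configuration computed from $Y$ and independent randomness. Let $\sigma$ be sampled from the Gibbs measure of $H$, independently of $(Y,\tau)$ given $J$; for $\beta=\infty$, take $\sigma=\pm\sigma_G$. By the Cauchy--Schwarz inequality, $|\mE[\sigma_x\sigma_y\tau_x\tau_y]|\le\cC_\beta(x,y;Y)^{1/2}$. So the overlap $q(\sigma,\tau)=L^{-d}\sum_x\sigma_x\tau_x$ satisfies
\begin{equation}\label{eq:overlap}
\mE\big[q(\sigma,\tau)^2\big]\le L^{-2d}\sum_{x,y}\cC_\beta(x,y;Y)^{1/2}.
\end{equation}
The questions of Section~\ref{sec:intro} now take the following form.
\begin{enumerate}[label=(\arabic*')]
\item How does $\cC_\infty(x,y;Y^{(n)})$ depend on $n$ and $\dist(x,y)$?
\item For which channels does $\cC_\infty(x,y;Y)$ decay? If the machine uses the couplings $\varphi(J_b)$ for an injective $\varphi$, so that nothing is lost, is its ground state correlated with $\sigma_G$?
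\item Does $\cC_\beta(x,y;Y^{(n)})$ decay for every $\beta$?
\end{enumerate}

\section{Instability under a Hamiltonian perturbation}\label{sec:results}

All results of this section are in the setting of Section~\ref{sec:setting}: the couplings are standard Gaussian, there is no external field, and $G$ is a torus of dimension $d\ge2$.

\subsection{Round-off}

\begin{theorem}\label{thm:round}
For all $n\ge0$, $L\ge3$ and $x,y\in V$,
\[
\cC_\infty(x,y;Y^{(n)})\le C\exp\big(-c\,4^{-n}\dist(x,y)\big).
\]
Consequently, every configuration $\tau$ computed from $Y^{(n)}$ and independent randomness satisfies
\[
\mE\big[q(\sigma_G,\tau)^2\big]\le C\,(4^n/L)^d.
\]
\end{theorem}

In particular, $\tau$ may be a ground state of the rounded Hamiltonian. Its energy per spin is then within $O(2^{-n})$ of the optimum by \cite{FSTU}. Nevertheless, it differs from $\sigma_G$ on about half of the vertices as soon as $n-\frac12\log_2L\to-\infty$. The following elementary converse shows that $\log L$ is the right order.

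\begin{proposition}\label{prop:enough}
Let $0<\delta\le1$. With probability at least $1-2d\delta L^d$, every Hamiltonian whose couplings differ from the $J_b$ by at most $\delta$ has exactly the ground states $\pm\sigma_G$. In particular, round-off preserves the ground states with probability tending to one if $n-d\log_2L\to\infty$.
\end{proposition}

\begin{proof}
Let $\cK$ be the cone of couplings whose sum over every nonempty edge cut is positive. By gauge symmetry, the couplings $J_{\{u,v\}}(\sigma_G)_u(\sigma_G)_v$ have the law of $J$ conditioned on $J\in\cK$, and this conditioning does not change the law of $(|J_b|)_b$. The conclusion holds whenever these couplings lie in $\cK+\delta(1,\dots,1)$. By a Gaussian shift and Jensen's inequality, this event has probability
\[
\mE\Big[e^{-\delta\sum_bJ_b-\delta^2|E|/2}\Bigm|J\in\cK\Big]\ge\exp\Big(-\delta|E|\sqrt{2/\pi}-\delta^2|E|/2\Big)\ge1-2\delta|E|.\qedhere
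\]
\end{proof}

\subsection{Other errors}

\begin{theorem}\label{thm:lossy}
For each $K\ge1$ there are $c_K,C_K>0$, depending only on $d$ and $K$, such that for every channel $Y$, every $L\ge3$ and all $x,y\in V$,
\[
\cC_\infty(x,y;Y)\le C_K\exp\big(-c_K\,\kappa_K\dist(x,y)\big).
\]
Hence, for a fixed lossy channel, $\mE[q(\sigma_G,\tau)^2]=O(L^{-d})$ for every $\tau$ computed from $Y$ and independent randomness.
\end{theorem}

A channel that is not lossy determines $J$, so this characterizes the channels for which the ground state can be estimated. A machine may, however, fail without losing information, by minimizing the wrong Hamiltonian.

\begin{theorem}\label{thm:distort}
Let $\varphi:\R\to\R$ be a nondecreasing $C^1$ function that has a zero and is not of the form $\varphi(t)=\lambda t$ with $\lambda>0$. Let $\tau$ be a ground state for the couplings $(\varphi(J_b))_{b\in E}$, chosen as a function of these couplings and independent randomness, and let $\sigma=\sigma_G$. There are $c_\varphi,C_\varphi>0$, depending only on $d$ and $\varphi$, such that
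\[
\big|\mE[\sigma_x\sigma_y\tau_x\tau_y]\big|\le C_\varphi\,e^{-c_\varphi\dist(x,y)}
\]
for all $L\ge3$ and $x,y\in V$. In particular, $\mE[q(\sigma_G,\tau)^2]=O(L^{-d})$.
\end{theorem}

The excluded linear maps preserve the ground state exactly.

\subsection{Positive temperature}

\begin{theorem}\label{thm:temp}
For all $\beta\in(0,\infty]$, $n\ge0$, $L\ge3$ and $x,y\in V$,
\[
\cC_\beta(x,y;Y^{(n)})\le C\,4^{dn}\exp\Big(-c\,\big(4^{-n}\dist(x,y)\big)^{1/5}\Big).
\]
For fixed $n$, the overlap in \eqref{eq:overlap} therefore satisfies $\mE[q(\sigma,\tau)^2]=O(L^{-d})$, uniformly in $\beta$.
\end{theorem}

\subsection{Examples and comparison with random noise}

\begin{example}
The channel $Y_b=\sgn J_b$ is lossy. So the signs of all the couplings, and with them the whole pattern of frustration, say almost nothing about the relative orientation of distant ground-state spins. Deleting the couplings with $|J_b|<\delta\le1$ gives a lossy channel with $\kappa_1\ge c\delta^3$. Truncating the couplings at any fixed level is also lossy. Theorem~\ref{thm:distort} covers, for every $\vep>0$, the saturation $\vep^{-1}\tanh(\vep t)$, the cubic error $t+\vep t^3$ and the offset $t+\vep$.
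\end{example}

\begin{example}
The two random perturbations of strength $p$ in \cite{C23} are channels with $\kappa_1\ge cp$. For them, Theorem~\ref{thm:lossy} recovers on the torus the decay $e^{-cp\dist(x,y)}$ of \cite{C23}, with worse constants.
\end{example}

\begin{example}
The assumption $d\ge2$ is needed. On the cycle $\Z/L\Z$, the ground state satisfies all the edges with probability $1/2$, and otherwise it violates only the weakest one. The product of the signs along a shortest arc from $x$ to $y$ thus has correlation $1-\dist(x,y)/L\ge1/2$ with $f_\infty$. Hence $\cC_\infty(x,y;Y^{(n)})\ge1/4$ for all $n$, $x$ and $y$.
\end{example}

\section{Estimates on a contracted graph}\label{sec:graph}

Throughout this section we fix $x\ne y$ and $\beta\in(0,\infty]$, and write $f=f_\beta$. No constant depends on $x$, $y$, $\beta$ or $L$. An edge \emph{touches} a set if it has an endpoint in that set. Inner products and unmarked norms are those of $L^2$ of the couplings.

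We first record that strong couplings may be contracted.

\begin{lemma}\label{lem:lock}
Consider a finite Ising system containing the spins $x,y$, and a subset $\Sigma_0$ of its configurations. Suppose that there is a set of $k$ spins, not containing $x$ or $y$, with the following property: every configuration outside $\Sigma_0$ can be moved into $\Sigma_0$ by changing only these spins, in a way that lowers the energy by at least $2$. Then restricting the system to $\Sigma_0$ changes $f_\beta$ by at most $2^ke^{-2\beta}$.
\end{lemma}

\begin{proof}
Each element of $\Sigma_0$ is reached from at most $2^k$ configurations. So the restricted sums $Z^0_\pm$ satisfy $Z_\pm^0\le Z_\pm\le(1+2^ke^{-2\beta})Z^0_\pm$. It remains to use $f_\beta=\tanh(\frac12\log(Z_+/Z_-))$. For $\beta=\infty$, the two minima in \eqref{eq:f} do not change.
\end{proof}

For example, let $\cT$ be a spanning tree of a connected set $U$ not containing $x$ or $y$, and suppose that
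\begin{equation}\label{eq:tree}
\min_{b\in\cT}J_b\ \ge\ 1+\sum_{b\notin\cT,\ b\text{ touches }U}|J_b|.
\end{equation}
If $\sigma$ is not constant on $U$, then setting all the spins of $U$ to $+1$ lowers the energy by at least $2$. So the lemma allows us to treat $U$ as a single spin.

\subsection{Blocks}

We describe a block in $\Z^d$, with unit vectors $\e_1,\dots,\e_d$. Put
\[
\Lambda=\{-3,\dots,3\}^d,\qquad z_1=-\e_1,\qquad z_2=-2\e_1,\qquad z_1'=z_1+\e_2,\qquad z_2'=z_2+\e_2.
\]
For $i,j\ge3$, define the \emph{core} and the \emph{sheath} by
\begin{align*}
U_i&=\big(\{-1,0,1\}^d\setminus\{z_1\}\big)\cup\{k\e_1:2\le k\le i\},\\
W_j&=\big(\Lambda\setminus(U_3\cup\{z_1,z_2\})\big)\cup\{k\e_1\pm\e_h:4\le k\le j,\ 2\le h\le d\},
\end{align*}
and put $D_{i,j}=U_i\cup W_j\cup\{z_1,z_2\}$; see Figure~\ref{fig:block}. Note that $D_{3,3}=\Lambda$.

\begin{figure}[ht]
\[
\begin{array}{cccccccccc}
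W&W&W&W&W&W&W&&&\\
W&W&W&W&W&W&W&&&\\
W&W&U&U&U&W&W&W&W&W\\
W&z_2&z_1&U&U&U&U&U&U&U\\
W&W&U&U&U&W&W&W&W&W\\
W&W&W&W&W&W&W&&&\\
W&W&W&W&W&W&W&&&
\end{array}
\]
\caption{The sets $U_6$ and $W_6$ for $d=2$.}\label{fig:block}
\end{figure}

These sets have the following properties.
\begin{enumerate}[label=(\alph*)]
\item $U_i$ and $W_j$ are disjoint, and each is connected. For $W_3$, note that the surface of $\Lambda$ without $3\e_1$ is connected, and every other vertex of $W_3$ is adjacent to it.
\item The neighbours of $z_1$ other than $z_2$ lie in $U_3$. The neighbours of $z_2$ other than $z_1$ lie in $W_3$.
\item The only neighbour of $U_j$ outside $D_{j,j}$ is $(j+1)\e_1$. It is joined to $D_{j,j}$ only by the edge $b_j=\{j\e_1,(j+1)\e_1\}$.
\item Each $w\in W_{j+1}\setminus W_j$ has exactly two neighbours in $D_{j+1,j+1}$, namely $(j+1)\e_1\in U_{j+1}$ and $w-\e_1\in W_j$.
\end{enumerate}

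For $N\ge4$, the \emph{block} of length $N$ is the set $B$ of edges touching $D_{N,N}$. Its \emph{target edge} is $b_B=\{N\e_1,N\e_1+\e_2\}$. We use the same notation for copies of the block in a sufficiently large torus, placed by a lattice isometry. Such a copy is \emph{admissible} if $x,y\notin D_{N,N}$.

Fix a spanning tree $\cT_0$ of $\Lambda$ and a number $M\ge1$. We say that $B$ has a \emph{seed} if the absolute values $|J_b|$ satisfy \eqref{eq:tree} with $U=\Lambda$ and $\cT=\cT_0$. Let $G_B$ be the event that $B$ has a seed and $|J_b|\le M$ for all $b\in B$. It depends only on the absolute values of the couplings in $B$. Let $\iota$ be the map that changes the sign of $J_{b_B}$. Then
\[
\Pi_BF=\mathbf 1_{G_B}\,\frac{F-F\circ\iota}2
\]
defines an orthogonal projection.

Next we describe the part of the block on which information will be lost. Let $\Gamma$ consist of the edges touching $\{z_1,z_2\}$ together with the edge $\{z_1',z_2'\}$, and write $\xi=(J_b)_{b\in\Gamma}$. Let $A_1$ be the sum of the couplings from $z_1$ to $U_3$, and $A_2$ the sum of those from $z_2$ to $W_3$. Suppose that the core and the sheath are single spins. By (b) and the series law, summing out $z_1$ and $z_2$ replaces $\Gamma$ by one bond between these two spins, of strength
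\begin{equation}\label{eq:X}
X(\xi)=J_{\{z_1',z_2'\}}+A_1\oplus J_{\{z_1,z_2\}}\oplus A_2 .
\end{equation}
Here $\tanh\beta(s\oplus t)=\tanh\beta s\,\tanh\beta t$ if $\beta<\infty$. If $\beta=\infty$, the sum is replaced by a minimization and $s\oplus t=\sgn(st)\min(|s|,|t|)$. In both cases, $|X(\xi)|\le2K$ for $\xi\in[-K,K]^\Gamma$.

Let $\Theta$ be any random vector such that $(\xi,\Theta)$ is independent of the other couplings. We think of it as an observation of $\xi$. Let $\tilde\xi$ be a conditionally independent copy of $\xi$ given $\Theta$, and define
\[
Q_Bh(\xi)=\mE[h(\tilde\xi)\mid\xi],\qquad
\kappa=\mE\big[(X(\xi)-X(\tilde\xi))^2;\ \xi,\tilde\xi\in[-K,K]^\Gamma\big]\le16K^2 .
\]
Since $\langle h,Q_Bh\rangle=\mE[\mE[h(\xi)\mid\Theta]^2]$, the self-adjoint operator $Q_B$ satisfies $0\le Q_B\le I$. We extend it to functions of all the couplings by letting it act on $\xi$ only.

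\subsection{The estimate in one block}

The next proposition is the main step. It says that if an average of $f$ is almost determined by $\Theta$ and the couplings outside $\Gamma$, then on $G_B$ it hardly depends on the sign of the target edge.

\begin{proposition}\label{prop:local}
There is $c=c(d,N,M,K)>0$ with the following property. For every admissible block $B$ of length $N$, every observation $\Theta$, and every linear contraction $\cA$ of $L^2$ that acts only on the couplings outside $B$,
\[
c\,\kappa\,\|\Pi_B\cA f\|^2\le\langle\cA f,(I-Q_B)\cA f\rangle+e^{-4\beta}.
\]
\end{proposition}

In this subsection, constants may depend on $d,N,M,K$, and we assume $\kappa>0$. We regard a function $h$ of the couplings as a function of $J_B=(J_b)_{b\in B}$ with values in the space $\mathcal H$ of square integrable functions of the other couplings. Define the seminorm
\[
\|h\|_M^2=(2M)^{-|B|}\int_{[-M,M]^B}\|\cA h(J_B)\|_{\mathcal H}^2\,dJ_B .
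\]
Let $\tilde J_B$ be obtained from $J_B$ by replacing $\xi$ with $\tilde\xi$, and put
\begin{equation}\label{eq:E}
\cE=\langle\cA f,(I-Q_B)\cA f\rangle=\tfrac12\,\mE\,\|\cA f(J_B)-\cA f(\tilde J_B)\|_{\mathcal H}^2,
\qquad \Delta=\frac{\cE+e^{-4\beta}}\kappa .
\end{equation}
Note that $e^{-4\beta}\le16K^2\Delta$.

Let $3\le j\le i\le N$ with $i\in\{j,j+1\}$. Call an edge \emph{inner} if both of its endpoints lie in $D_{i,j}$, and \emph{outer} otherwise. Consider the system in which $U_i$ is a single spin $\sigma_U$, $W_j$ is a single spin $\sigma_W$, the spins $z_1,z_2$ are removed, and the Hamiltonian is
\[
-s\,\sigma_U\sigma_W-\sum_{b=\{u,v\}\text{ outer}}J_b\sigma_u\sigma_v .
\]
Let $f_{i,j}(s)$ be the quantity \eqref{eq:f} for this system. It is a function of the outer couplings. For $s=\pm\infty$, we drop the first term and impose $\sigma_U=\pm\sigma_W$.

The first lemma shows that $s$ can be steered.

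\begin{lemma}\label{lem:steer}
For every such pair $(i,j)$ and every $M\ge1$,
\[
\int_{-M}^M\|f_{i,j}(s)-f_{i,j}(\infty)\|_M^2\,ds+\|f_{i,j}(-\infty)-f_{i,j}(\infty)\|_M^2\le C\Delta .
\]
\end{lemma}

\begin{proof}
Write $g(s)=f_{i,j}(s)$ and $S=2+M|B|$. Suppose that $\pm s\ge S-1$ and that the outer couplings in $B$ lie in $[-M,M]$. If the bond $s$ is violated, then flipping $\sigma_U$ lowers the energy by at least $2$. So Lemma~\ref{lem:lock} gives
\begin{equation}\label{eq:saturate}
\|g(s)-g(\pm\infty)\|_M\le Ce^{-2\beta}\qquad\text{for }\pm s\ge S-1 .
\end{equation}
Define
\[
\Psi=\int_{-S}^S\|g(s)-g(\infty)\|_M^2\,ds,\qquad \Phi(t)=\int_{-S}^{3S}\|g(s+t)-g(s)\|_M^2\,ds .
\]
By \eqref{eq:saturate}, applied on $[-S,-S+1]$, it suffices to prove $\Psi\le C\Delta$.

Let $0<t\le4K$ and $k=\lceil2S/t\rceil$, so that $k\le C/t$. For $s\in[-S,S]$, the points $s,s+t,\dots,s+(k-1)t$ lie in $[-S,3S]$, and $s+kt\ge S$. We telescope from $g(s)$ to $g(s+kt)$ and use Minkowski's inequality and \eqref{eq:saturate}. This gives $\Psi\le2k^2\Phi(t)+Ce^{-4\beta}$. Therefore
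\begin{equation}\label{eq:telescope}
t^2\,\Psi\le C\big(\Phi(t)+e^{-4\beta}\big)\qquad(0\le t\le4K).
\end{equation}

We now bound $\cE$ from below in terms of $\Phi$. Choose spanning trees of $U_i$ and $W_j$. The edge $b_*=\{\e_2,2\e_2\}$ joins $U_i$ to $W_j$ and is not in $\Gamma$. Put $S'=3S+2K+|B|$ and $T=1+|B|(M+K+S')$. We restrict the expectation in \eqref{eq:E} to the event that $\xi,\tilde\xi\in[-K,K]^\Gamma$ and that the couplings in $B\setminus\Gamma$ satisfy these conditions:
\begin{itemize}
\item the outer ones lie in $[-M,M]$;
\item those of the two trees lie in $[T,T+1]$;
\item $J_{b_*}$ lies in $[-S',S']$;
\item all the remaining ones lie in $[-1,1]$.
\end{itemize}
On this event, \eqref{eq:tree} holds for both $U_i$ and $W_j$. Let $\rho$ be the sum of the couplings between $U_i$ and $W_j$ other than those of $b_*$ and $\{z_1',z_2'\}$, so that $|\rho|\le|B|$. By Lemma~\ref{lem:lock} and \eqref{eq:X}, uniformly in the couplings outside $B$,
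\[
\big|f(J_B)-g(X(\xi)+\rho+J_{b_*})\big|\le Ce^{-2\beta},\qquad
\big|f(\tilde J_B)-g(X(\tilde\xi)+\rho+J_{b_*})\big|\le Ce^{-2\beta}.
\]
As $J_{b_*}$ runs over $[-S',S']$, the quantity $\min(X(\xi),X(\tilde\xi))+\rho+J_{b_*}$ covers $[-S,3S]$. The couplings in $B\setminus\Gamma$ are independent of $(\xi,\tilde\xi)$, and their density is bounded below on the box just described. Integrating over them, we obtain
\[
\mE\big[\Phi\big(|X(\xi)-X(\tilde\xi)|\big);\ \xi,\tilde\xi\in[-K,K]^\Gamma\big]\le C\big(\cE+e^{-4\beta}\big).
\]
Finally, take $t=|X(\xi)-X(\tilde\xi)|$ in \eqref{eq:telescope} and integrate over the event $\xi,\tilde\xi\in[-K,K]^\Gamma$. This gives $\kappa\Psi\le C(\cE+e^{-4\beta})$, as required.
\end{proof}

The second lemma extends the cable by one layer.

\begin{lemma}\label{lem:grow}
For $3\le j<N$, we have $\|f_{j,j}(\infty)-f_{j+1,j+1}(\infty)\|_M^2\le C\Delta$.
\end{lemma}

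\begin{proof}
We first extend the core. In the system defining $f_{j,j}(\infty)$, there is one large spin, joined to the vertex $(j+1)\e_1$ by the bond $J_{b_j}$. By (c), its other outer edges are those touching $W_j$. In the system defining $f_{j+1,j}(s)$, the outer edges of $\sigma_U$ are exactly the edges at $(j+1)\e_1$ other than $b_j$. For $s=J_{b_j}$, the two systems are thus the same:
\[
f_{j,j}(\infty)=f_{j+1,j}(J_{b_j}).
\]
The edge $b_j$ is inner for the pair $(j+1,j)$. Hence, by Lemma~\ref{lem:steer},
\begin{equation}\label{eq:core}
\|f_{j,j}(\infty)-f_{j+1,j}(\infty)\|_M^2=\frac1{2M}\int_{-M}^M\|f_{j+1,j}(s)-f_{j+1,j}(\infty)\|_M^2\,ds\le C\Delta .
\end{equation}

We next extend the sheath. Put $t_*=dM+1$. Let $\theta$ be the translation of the couplings that, for every $w\in W_{j+1}\setminus W_j$, adds $t_*$ on the edge $\{w,w-\e_1\}$ and subtracts $t_*$ on the edge $\{w,(j+1)\e_1\}$. If $\sigma_U=\sigma_W$, only the sum of these two couplings matters, so
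\[
f_{j+1,j}(\infty)\circ\theta=f_{j+1,j}(\infty).
\]
If $\sigma_U=-\sigma_W$, only their difference matters. Let $J_B\in[-M,M]^B$. After the translation, $w$ is coupled to $\sigma_W$ with strength at least $2t_*-2M=(2d-2)M+2$. Its other $2d-2$ couplings are at most $M$ in absolute value. By (d) and Lemma~\ref{lem:lock}, we may impose $\sigma_w=\sigma_W$ for all these $w$. The translated edges then become inner, so
\[
\|f_{j+1,j}(-\infty)\circ\theta-f_{j+1,j+1}(-\infty)\|_M\le Ce^{-2\beta}.
\]
Also, $\|h\circ\theta\|_M\le C\|h\|_{M+t_*}$ for every $h$. Combining these facts,
\begin{align*}
\|f_{j+1,j}(\infty)-f_{j+1,j+1}(\infty)\|_M
&\le C\|f_{j+1,j}(\infty)-f_{j+1,j}(-\infty)\|_{M+t_*}+Ce^{-2\beta}\\
&\quad+\|f_{j+1,j+1}(-\infty)-f_{j+1,j+1}(\infty)\|_M .
\end{align*}
By Lemma~\ref{lem:steer}, used with $M+t_*$ and with $M$, the right-hand side is at most $C\Delta^{1/2}$. Together with \eqref{eq:core}, this proves the lemma.
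\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $G_B^+$ be the part of $G_B$ on which all the couplings of $\cT_0$ are positive. Each sign pattern on $\cT_0$ can be made positive by a gauge transformation $J_{\{u,v\}}\mapsto s_us_vJ_{\{u,v\}}$, where $s\in\{-1,1\}^V$ equals $1$ outside $\Lambda$. Such a transformation changes only couplings in $B$ and commutes with $\iota$. It preserves the law of $J$ and the event $G_B$, and it preserves $f$ because $x,y\notin\Lambda$. Therefore
\[
\|\Pi_B\cA f\|^2=2^{|\cT_0|-2}\,\big\|\mathbf 1_{G_B^+}\cA(f-f\circ\iota)\big\|^2 .
\]
The event $G_B^+$ is invariant under $\iota$. So is the function $f_{N,N}(\infty)$, because the target edge is inner for the pair $(N,N)$. Hence
\[
\|\Pi_B\cA f\|^2\le2^{|\cT_0|}\,\big\|\mathbf 1_{G_B^+}\cA\big(f-f_{N,N}(\infty)\big)\big\|^2 .
\]
On $G_B^+$, Lemma~\ref{lem:lock} gives $|f-f_{3,3}(\infty)|\le Ce^{-2\beta}$. The Gaussian density is bounded above, so
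\[
\|\Pi_B\cA f\|^2\le Ce^{-4\beta}+C\|f_{3,3}(\infty)-f_{N,N}(\infty)\|_M^2 .
\]
By Lemma~\ref{lem:grow} and the triangle inequality, this is at most $C\Delta$.
\end{proof}

\subsection{From one block to the torus}

We now fix the blocks to be used. Let $\nu$ be a positive integer and $\ell=100d\nu$, and suppose $L\ge\ell$. To each edge $b$, attach $\nu$ blocks with target edge $b$ and lengths $10,20,\dots,10\nu$, all translates of the standard blocks under one common isometry. Their edges lie within distance $\ell/5$ of both endpoints of $b$. Their seeds involve disjoint sets of edges. So these seeds occur independently, each with the same probability $p_0=p_0(d)>0$.

Call a vertex \emph{good} if, for each edge $b$ at that vertex, $G_B$ holds for at least one block $B$ attached to $b$. The probability $p$ that a vertex is not good satisfies
\[
p\le2d(1-p_0)^\nu+C\nu^2\,\mP(|J_b|>M).
\]
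We choose first $\nu$ and then an integer $M$, both depending only on $d$, so that
\begin{equation}\label{eq:peierls}
2(3\ell)^d\sqrt p\le e^{-1}.
\end{equation}
From now on, a block means one of these blocks. If $L<\ell$, there are no blocks.

In the next proposition, the operators $Q_B$ need not be of the form considered above.

\begin{proposition}\label{prop:global}
Let $\eta\in[0,1]$, $\vep\ge0$ and $r=\dist(x,y)$. For each admissible block $B$, let $Q_B$ be an operator acting only on the couplings in $B$, with $0\le Q_B\le I$. Suppose that
\begin{equation}\label{eq:hyp}
\eta\,\|\Pi_B\cA f\|^2\le\langle\cA f,(I-Q_B)\cA f\rangle+\vep
\end{equation}
for every such $B$ and every linear contraction $\cA$ acting only on the couplings outside $B$. Then there is a deterministic family $\cF$ of pairwise disjoint admissible blocks such that
\[
\Big\langle f,\prod_{B\in\cF}Q_B\,f\Big\rangle\le Ce^{-c\eta r}+Cr^d\vep .
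\]
\end{proposition}

\begin{proof}
Put $k=\lfloor r/(\ell+1)\rfloor-1$. If $L<\ell$ or $k<1$, then $r\le C$ and the empty family will do. So assume $L\ge\ell$ and $k\ge1$. A \emph{candidate} is an admissible block whose target edge has an endpoint within distance $r$ of $x$. There are at most $Cr^d$ candidates.

\smallskip
\emph{Step 1: replacing the operators.}
Put $T_B=I-\eta\Pi_B$, so that $0\le T_B\le I$. Let $B_1,\dots,B_m$ be disjoint candidates. Operators belonging to different $B_i$ act on different variables, so they commute. Apply \eqref{eq:hyp} to $B_i$ with
\[
\cA=\big(T_{B_1}\cdots T_{B_{i-1}}Q_{B_{i+1}}\cdots Q_{B_m}\big)^{1/2}.
\]
It gives $\langle\cA f,Q_{B_i}\cA f\rangle\le\langle\cA f,T_{B_i}\cA f\rangle+\vep$. Summing over $i$, we find that every family $\cF$ of disjoint candidates satisfies
\begin{equation}\label{eq:hybrid}
\Big\langle f,\prod_{B\in\cF}Q_B\,f\Big\rangle\le\Big\langle f,\prod_{B\in\cF}T_B\,f\Big\rangle+Cr^d\vep .
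\end{equation}

\emph{Step 2: expansion in the signs.}
Given the absolute values $|J|=(|J_b|)_b$, the signs are independent and uniform. Write
\[
f=\sum_{S\subset E}\hat f_S(|J|)\prod_{b\in S}\sgn J_b,\qquad\text{where}\quad\sum_S\hat f_S(|J|)^2\le1 .
\]
The gauge transformation by $s\in\{-1,1\}^V$ multiplies $f$ by $s_xs_y$. Hence $\hat f_S=0$ unless the vertices of odd degree in $S$ are exactly $x$ and $y$, in which case $S$ contains a path from $x$ to $y$. This is the observation of \cite{C23,CKS}. The operators $T_B$ are diagonal in this expansion, and so
\begin{equation}\label{eq:diag}
\Big\langle f,\prod_{B\in\cF}T_B\,f\Big\rangle=\mE\sum_S\hat f_S(|J|)^2\prod_{B\in\cF}\big(1-\eta\,\mathbf 1_{G_B}\mathbf 1_{\{b_B\in S\}}\big).
\end{equation}

\emph{Step 3: every path meets many good vertices.}
A \emph{chain} is a sequence $v_0=x,v_1,\dots,v_k$ with $\dist(v_i,v_{i+1})=\ell+1$, all of whose pairwise distances exceed $\ell$. There are at most $(3\ell)^{dk}$ chains. The vertices of a chain are good independently of each other. Let $\Omega$ be the event that, in every chain, at least $k/2$ of $v_1,\dots,v_k$ are good. It depends only on $|J|$, and by \eqref{eq:peierls},
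\[
\mP(\Omega^c)\le(3\ell)^{dk}\,2^k\,p^{k/2}\le e^{-k}.
\]
Every path from $x$ to $y$ contains a chain: let $v_{i+1}$ be the vertex that follows the last visit of the path to the ball of radius $\ell$ around $v_i$. This is well defined because $\dist(x,v_i)\le i(\ell+1)\le r-\ell-1$ for $i\le k$. The same inequality shows that $v_1,\dots,v_k$ are at distance more than $\ell$ from $y$, as they are from $x$. All the blocks attached to edges at these vertices are therefore candidates.

Consequently, on $\Omega$, for each $S$ with $\hat f_S\neq0$ there are at least $k/2$ candidates $B$ such that $G_B$ holds and $b_B\in S$, and which are attached at vertices with mutual distances greater than $\ell$.

\smallskip
\emph{Step 4: choosing the family.}
Mark each candidate with probability $1/2$, independently of the other candidates and of $J$. Let $\cF$ consist of the marked candidates that share no edge with another marked candidate. Each candidate meets at most $C$ others, so it belongs to $\cF$ with probability at least some $p_1=p_1(d)>0$.

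For the candidates found in Step 3, these events are independent. Indeed, a block meeting two of them would force the two corresponding vertices to be within distance $4\ell/5$. Averaging \eqref{eq:diag} over the marks thus gives at most
\[
e^{-k}+(1-p_1\eta)^{k/2}\le Ce^{-c\eta r}.
\]
Some realization of $\cF$ achieves this bound, and \eqref{eq:hybrid} completes the proof.
\end{proof}

\section{Proofs of the theorems}\label{sec:proofs}

We may assume $x\ne y$, and we write $r=\dist(x,y)$. The statements about overlaps follow by summing the two-point bounds, as in \eqref{eq:overlap}.

\subsection{Loss of information}

For a channel $Y$, let $P_b$ be the operator $P_bh(J_b)=\mE[h(\tilde J_b)\mid J_b]$, acting on the variable $J_b$. These operators commute and satisfy $0\le P_b\le I$. Since the pairs $(J_b,Y_b)$ are independent, every $E'\subset E$ satisfies
\begin{equation}\label{eq:mono}
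\cC_\beta(x,y;Y)=\Big\langle f_\beta,\prod_{b\in E}P_b\,f_\beta\Big\rangle\le\Big\langle f_\beta,\prod_{b\in E'}P_b\,f_\beta\Big\rangle .
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:round} and \ref{thm:lossy}]
In each block, let $b'=\{z_1',z_2'\}$, and let $\Theta$ consist of $Y_{b'}$ and the couplings of $\Gamma\setminus\{b'\}$. Then $Q_B=P_{b'}$, and $X(\xi)-X(\tilde\xi)=J_{b'}-\tilde J_{b'}$ by \eqref{eq:X}. Hence, for every $\beta$,
\[
\kappa=\kappa_K\,\mP(|J_b|\le K)^{|\Gamma|-1}\ge c\,\kappa_K .
\]
Only finitely many block lengths are used, and $\kappa_K\le4K^2$. So Proposition~\ref{prop:local} yields \eqref{eq:hyp} with $\eta=c_K\kappa_K\le1$ and $\vep=e^{-4\beta}$. By Proposition~\ref{prop:global} and \eqref{eq:mono}, after decreasing $c_K$,
\begin{equation}\label{eq:lowtemp}
\cC_\beta(x,y;Y)\le Ce^{-c_K\kappa_Kr}+Cr^de^{-4\beta}.
\end{equation}
For $\beta=\infty$, this is Theorem~\ref{thm:lossy}.

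For $Y=Y^{(n)}$, the interval $[-1,1)$ is a union of rounding cells of length $2^{-n}$. The Gaussian density is bounded above and below there, so $\kappa_1\ge c4^{-n}$. This proves Theorem~\ref{thm:round}.
\end{proof}

\subsection{Distortion}

\begin{proof}[Proof of Theorem~\ref{thm:distort}]
If $\varphi$ is constant on an interval, then $Y_b=\varphi(J_b)$ is a lossy channel and Theorem~\ref{thm:lossy} applies. So suppose that $\varphi$ is strictly increasing, with zero $t_0$. The couplings $\varphi(J_b)$ then have no atoms, and $\tau$ is almost surely unique up to sign.

Let $\beta=\infty$. In each block, consider
\[
\max_{\sigma_{z_1},\sigma_{z_2}}\ \sum_{b=\{u,v\}\in\Gamma}\varphi(J_b)\,\sigma_u\sigma_v
\]
as a function of the spins adjacent to $\{z_1,z_2\}$. Let $\Theta=\Theta_B$ be this function minus its value at the all-plus configuration. It is a random vector determined by $\xi$.

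Let $\cF$ be a family of disjoint admissible blocks. Minimizing first over the spins $z_1,z_2$ of each block shows that $\tau_x\tau_y$ is measurable with respect to the $\sigma$-field $\mathcal G$ generated by the $\Theta_B$, $B\in\cF$, and the couplings outside the corresponding sets $\Gamma$. Therefore
\[
\big|\mE[\sigma_x\sigma_y\tau_x\tau_y]\big|^2\le\mE\big[\mE[f_\infty\mid\mathcal G]^2\big]=\Big\langle f_\infty,\prod_{B\in\cF}Q_B\,f_\infty\Big\rangle .
\]
By Propositions~\ref{prop:local} and \ref{prop:global}, it remains to prove that $\kappa>0$ for some $K$. Equivalently, we must show that $X(\xi)$ is not almost surely a function of $\Theta$. Write $s=J_{\{z_1,z_2\}}$ and $t=J_{\{z_1',z_2'\}}$.

\smallskip
\emph{Case $t_0\ne0$.} Consider a small neighbourhood of the point at which $s=t=0$ and all the other couplings of $\Gamma$ equal $t_0$. There, $A_1$ and $A_2$ are close to $(2d-1)t_0$, so $X=s+t$. On the other hand, $\varphi(s)$ is close to $\varphi(0)\ne0$, while the other distorted couplings at $z_1$ and $z_2$ are close to $0$. Every maximizer thus satisfies the edge $\{z_1,z_2\}$. This edge contributes only an additive constant, so $\Theta$ does not depend on $s$ in the neighbourhood. By Fubini's theorem, $X$ is not almost surely a function of $\Theta$.

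\smallskip
\emph{Case $t_0=0$.} Since $\varphi$ is not linear, there is $t_1$ with $\varphi'(t_1)\ne\varphi'(0)$. Consider a small neighbourhood of the point at which $J_{\{z_1,z_1'\}}=J_{\{z_2,z_2'\}}=1$, $t=t_1$, and all the other couplings of $\Gamma$ vanish. Again $X=s+t$. Since $\varphi(1)>0=\varphi(0)$, every maximizer has $\sigma_{z_1}=\sigma_{z_1'}$ and $\sigma_{z_2}=\sigma_{z_2'}$. So $\Theta$ depends on $(s,t)$ only through $\varphi(s)+\varphi(t)$.

If $X$ were almost surely a function of $\Theta$, Fubini's theorem would give a Borel function $h$ with $s+t=h(\varphi(s)+\varphi(t))$ for almost all $(s,t)$ near $(0,t_1)$. But the map
\[
(s,t)\mapsto\big(\varphi(s)+\varphi(t),\,s+t\big)
\]
is a local $C^1$ diffeomorphism at $(0,t_1)$. The graph of $h$ would then have positive area, which is impossible.
\end{proof}

\subsection{Positive temperature}

The bound \eqref{eq:lowtemp} is useful when $\beta$ is large compared with $\log r$. For smaller $\beta$, we use instead that $f_\beta$ is analytic in each coupling. Such a function cannot be very close to a step function unless it is nearly constant.

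\begin{lemma}\label{lem:analytic}
Let $\beta<\infty$, $Y=Y^{(n)}$ and $\delta=2^{-n}$, and let $m\ge1$ be an integer. Then \eqref{eq:hyp} holds with
\[
Q_B=P_{b_B},\qquad\eta=c\,\delta^2m^{-2},\qquad\vep=C(1+\beta)^2e^{-cm/(1+\beta)}.
\]
\end{lemma}

\begin{proof}
Let $t$ be the coupling of the target edge. Conditioning on the product of the two spins of this edge gives
\[
f_\beta=a_-+\frac{a_+-a_-}{1+e^{-2\beta(t-t')}},
\]
where $a_\pm\in[-1,1]$ and $t'\in\R$ depend only on the other couplings. So $f_\beta$ is analytic in $t$ and bounded by $3$ in the strip $|\mathrm{Im}\,t|\le\pi/(4\beta)$.

We use Bernstein's theorem \cite[Theorem 8.2]{T}. It states that if a function is analytic and bounded by $A$ inside the ellipse with foci $\pm1$ and sum of semiaxes $\varrho>1$, then its Chebyshev series truncated at degree $m$ approximates it on $[-1,1]$ within $2A\varrho^{-m}/(\varrho-1)$. We rescale to $[-M,M]$ and take $\varrho=1+1/(2M(1+\beta))$.

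Regard $F=\cA f_\beta$ as a function of $t$ with values in $L^2$ of all the other couplings. Applying $\cA$ to the truncated series, we obtain a polynomial $P$ of degree at most $m$, with values in that space, such that
\[
\sup_{|t|\le M}\|F(t)-P(t)\|\le\vep_m:=C(1+\beta)e^{-cm/(1+\beta)} .
\]

Since $M$ is an integer, $[-M,M]$ is the union of $2M/\delta$ closed rounding cells $I$. Let $v_I$ be the value of $Q_BF$ in the interior of $I$. Expand $P-v_I$ in Legendre polynomials on $I$. These are bounded by $1$, and $\sum_{j=0}^m(2j+1)=(m+1)^2$. So the Cauchy--Schwarz inequality gives
\[
\sup_{t\in I}\|P(t)-v_I\|^2\le\frac{(m+1)^2}\delta\int_I\|P(t)-v_I\|^2\,dt .
\]
Adjacent closed cells share an endpoint. Adding the oscillations of $P$ over the cells and using the Cauchy--Schwarz inequality again, we get
\[
\sup_{|s|,|t|\le M}\|P(s)-P(t)\|^2\le\frac{8M(m+1)^2}{\delta^2}\sum_I\int_I\|P(t)-v_I\|^2\,dt
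\le\frac{Cm^2}{\delta^2}\big(\|F-Q_BF\|^2+\vep_m^2\big).
\]
The last step uses that the Gaussian density is bounded below on $[-M,M]$.

For round-off, $Q_B$ is an orthogonal projection, so $\|F-Q_BF\|^2=\langle F,(I-Q_B)F\rangle$. Since $|t|\le M$ on $G_B$, we also have $\|\Pi_BF\|\le\sup_{|s|,|t|\le M}\|F(s)-F(t)\|$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:temp}]
Put $\delta=2^{-n}$ and $w=(\delta^2r)^{1/5}$, so that $r^d=4^{dn}w^{5d}$. The bound is trivial if $w<1$, so let $w\ge1$.

If $\beta\ge w$, then \eqref{eq:lowtemp} and $\kappa_1\ge c\delta^2$ give
\[
\cC_\beta(x,y;Y^{(n)})\le Ce^{-cw^5}+C4^{dn}w^{5d}e^{-4w}.
\]
If $\beta<w$, take $m=\lceil w^2\rceil$ in Lemma~\ref{lem:analytic}. Then $\eta r\ge cw$ and $\vep\le Cw^2e^{-cw}$. Proposition~\ref{prop:global} and \eqref{eq:mono} give
\[
\cC_\beta(x,y;Y^{(n)})\le Ce^{-cw}+C4^{dn}w^{5d+2}e^{-cw}.
\]
In both cases, the right-hand side is at most $C4^{dn}e^{-cw}$ after decreasing $c$.
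\end{proof}

\subsection{Generalizations}

The Gaussian law was used in Sections~\ref{sec:graph} and \ref{sec:proofs} only through its symmetry and through upper and lower bounds on its density over bounded intervals. Theorems~\ref{thm:round}, \ref{thm:lossy}, \ref{thm:distort} and \ref{thm:temp} therefore hold for any even, continuous and strictly positive density, with constants depending on that density. The absence of external fields is used in an essential way, through the gauge symmetry.

We have not located the number of digits at which a nonzero overlap first becomes possible. Our results place it between $\frac12\log_2L$ and $d\log_2L$, up to additive constants. The droplet theory \cite{BM,FH} suggests $(d_s/2-\vartheta)\log_2L$, where $d_s$ is the fractal dimension of domain walls and $\vartheta$ is the stiffness exponent. Also, we have proved Theorems~\ref{thm:lossy} and \ref{thm:distort} only for ground states, and we do not expect the exponent $1/5$ in Theorem~\ref{thm:temp} to be sharp.

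\end{document}
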